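# The Information Leakage Envelope of the Gaussian Mechanism for Log-Concave Secrets in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *pointwise maximal leakage* (PML) envelope is the leakage level that no post-processing of a released value exceeds with probability more than $\delta$. For the Gaussian mechanism with an unbounded log-concave secret, we show that the envelope is infinite, contrary to a recent claim. We then determine it for attacks whose prior success probability is at least $p$. For every log-concave secret, dimension and noise level, it is a Legendre transform of Sibson's mutual information, up to $\log(1/\delta)+\log\log(1/p)+O(1)$. It also has the geometric form $\log(1/\delta)+\log W$, where $W$ is the Wills functional of a level set of the secret's Cramér transform. This formula has dimension-free error bounds. For a fixed unbounded secret it is exact up to $o(1)$ as $p\to0$, for both deterministic and randomized post-processing. Finally, we show that among strongly log-concave secrets the Gaussian exactly maximizes a two-parameter family of leakage moments.

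## I. Introduction

A privacy guarantee is useful only if it can be evaluated for the mechanisms used in practice. Let $X$ be a secret and $Y$ the value released by a privacy mechanism. *Pointwise maximal leakage* (PML) [3], [4] measures what one outcome reveals through the largest value of the information density,
$$
\ell(X\to y)=\operatorname*{ess\,sup}_{P_X}\, i(X;y).
$$
Its exponential is the largest factor by which observing $y$ can improve an attack.

When Gaussian noise is added to an unbounded secret, PML has no uniform bound, so some failure probability $\delta$ must be tolerated. Post-processing can destroy a plain tail bound on $\ell(X\to Y)$. Saeidian, Pinzón and Palamidessi [2] therefore introduced the *PML envelope* $\varepsilon_c(\delta)$, the best tail bound valid for all post-processings at once. Saeidian [1] asked for the envelope of the Gaussian mechanism with an unbounded secret. Theorems 2 and 3 of [1] assert that its deterministic version is $\varepsilon_d(\delta)=\log(2/\delta)$ for small $\delta$ and for a class of scalar secrets that includes sufficiently concentrated Gaussians.

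This assertion does not hold. Suppose $X$ has support $\mathbb R$, and fix $m$. Far in the tails of $Y$, choose disjoint intervals of lengths $1,2,3,\dots$ with total probability below $1/m$. Assign them cyclically to $m$ cells, and divide the rest of the line so that each cell has probability $1/m$. Every cell contains arbitrarily long intervals, so its probability given $X=x$ has supremum one, and it leaks $\log m$. Hence $\varepsilon_d(\delta)=\varepsilon_c(\delta)=\infty$. The proof in [1] optimizes cells one at a time, and so misses partitions in which many cells share a tail.

The attacks behind this divergence concern extremely unlikely values of the secret. The question of [1] therefore has a natural quantitative form: what is the envelope against attacks whose prior success probability is at least $p$? We call $p$ the *resolution*. PML itself is the limit $p\to0$. For a scalar Gaussian secret with variance $\sigma_X^2$ and noise variance $\sigma_N^2$, the answer is
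$$
\log\frac1\delta+\log\left(1+\frac{2\sigma_X}{\sigma_N}\sqrt{\frac{\log(1/p)}{\pi}}\right)+o(1),\qquad p\to0. \tag{1}
$$
Thus the dependence on $\delta$ anticipated in [1] is correct at every noise level, while the constant $2$ becomes a slowly diverging geometric quantity. For $\sigma_X=\sigma_N$ and $p=2^{-128}$, Theorem 1 bounds the envelope by $\log(12/\delta)$ for all $\delta$.

**Contributions.** We treat every log-concave secret in every dimension.

- For any secret with an exponential moment, we bound the envelope by the leakage of a secret confined to an explicit convex set (Theorem 1).
- For log-concave secrets, we show that Sibson's mutual information determines the envelope, with an additive error independent of the prior, the dimension and the noise (Theorem 2).
- For the same class, we show that the geometric bound is sharp, with a dimension-free relative error (Theorem 3). This gives the envelope of every unbounded log-concave secret up to $o(1)$ (Corollary 1).
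- We prove an exact comparison between strongly log-concave secrets and Gaussian ones (Theorem 4).

**Related works.** The general upper bound of [2] is maximal leakage [5] plus $\log(1/\delta)$, which is infinite for unbounded secrets. Grading attacks by their prior success is standard for privacy breaches [6] and reconstruction [7]. Upper bounds on success through Sibson's information are known [8]. Theorem 2 supplies a matching one-shot lower bound.

For a secret confined to a set, the maximal leakage of the Gaussian mechanism is the logarithm of the Wills functional [9]. Mourtada [10] identified this quantity with a minimax regret, and its concavity properties appear in [11]. Level sets of the Cramér transform of log-concave measures are studied in [12], and are compared with half-space probabilities in [13]. Our Lemma 3 makes such a comparison for balls. Lemma 4 uses the Gaussian-channel decomposition of Eldan [14] and El Alaoui and Montanari [15]. The padding step in Lemma 1 is the pooling argument of Bayesian persuasion [16]. The case $\kappa=1$ of Theorem 4 also follows from [17] and [18].

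## II. Background

**Notation.** Logarithms are natural. We write $\mu$ for the law of $X\in\mathbb R^d$, $B(y,r)$ for a closed Euclidean ball, $\varphi$ for the standard Gaussian density on $\mathbb R^d$, and $D$ for relative entropy. A secret is *log-concave* if it has a log-concave density. A *post-processing* is a variable $Z$, with values in a standard Borel space, such that $X-Y-Z$ is a Markov chain.

**Definition 1.** For $p\in(0,1)$, let $\mathcal A_p$ be the set of measurable $a:\mathbb R^d\to[0,1]$ with $\mathbb E[a(X)]\ge p$. The *PML at resolution $p$* is
$$
\ell_p(X\to z)=\log\sup_{a\in\mathcal A_p}\frac{\mathbb E[a(X)\mid Z=z]}{\mathbb E[a(X)]}.
$$

This is the gain-function definition of PML [4], restricted to $[0,1]$-valued gains whose best prior value is at least $p$. Indeed, each $a$ is a gain with a single possible guess. Conversely, if a gain $g$ has best prior value $p'\ge p$, then each $g(\cdot,w)$ lies below some $a\in\mathcal A_p$ with mean exactly $p'$. We have $0\le\ell_p\le\log(1/p)$, and $\ell_p\uparrow\ell$ as $p\downarrow0$.

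Following [1], [2], define the envelope at resolution $p$ by
$$
\varepsilon_{c,p}(\delta)=\sup_{Z}\ \sup\big\{t\ge0:\mathbb P\{\ell_p(X\to Z)>t\}\ge\delta\big\},\qquad\delta\in(0,1),
$$
with $\sup\emptyset=0$. Restricting to $Z=h(Y)$ defines $\varepsilon_{d,p}(\delta)\le\varepsilon_{c,p}(\delta)$. Replacing $\ell_p$ by $\ell$ gives $\varepsilon_c$ and $\varepsilon_d$.

We use three standard facts.

- *Prékopa's theorem* [19]: integrating a log-concave function over some of its variables gives a log-concave function of the others.
- *The Donsker–Varadhan inequality:* $\mathbb E_P[F]\le D(P\|Q)+\log\mathbb E_Q[e^F]$.
- *The I-MMSE relation* [20]: if $U$ is bounded, $N$ is an independent standard Gaussian vector, and $V=\sqrt\gamma\,U+N$, then $I(U;V)=\frac12\int_0^\gamma\mathrm{mmse}(s)\,ds$. Since $\mathrm{mmse}$ is nonincreasing,
$$
\mathrm{mmse}(\gamma)=\mathbb E\big|U-\mathbb E[U\mid V]\big|^2\le\frac{2}{\gamma}I(U;V). \tag{2}
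$$

## III. PML Envelope of the Gaussian Mechanism

Let $Y=X+N$, where $N\sim\mathcal N(0,I_d)$ is independent of $X$. Any nonsingular noise covariance reduces to this case by a linear change of variables. We center $X$ so that $\mathbb E[X]=0$. We assume that $\mathbb E[e^{c|X|}]<\infty$ for some $c>0$, as holds for all log-concave secrets. Throughout,
$$
k=\log(1/p).
$$

### A. Properties of the Gaussian Mechanism

By Bayes' rule, $e^{\ell_p(X\to y)}f_Y(y)$ equals
$$
G_p(y)=\sup_{a\in\mathcal A_p}\frac{\mathbb E[a(X)\varphi(y-X)]}{\mathbb E[a(X)]}.
$$
Put $\Gamma_p=\int G_p(y)\,dy$. The first lemma reduces the envelope to integrals of $G_p$.

**Lemma 1.** *For all $p,\delta\in(0,1)$ and every event $\mathcal E\subset\mathbb R^d$ of positive probability,*
$$
\log\frac{\int_{\mathcal E}G_p}{\delta+P_Y(\mathcal E)}\ \le\ \varepsilon_{d,p}(\delta)\ \le\ \varepsilon_{c,p}(\delta)\ \le\ \log\frac{\Gamma_p}{\delta}.
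$$

*Proof:* See Appendix A-A. ∎

We compare $\Gamma_p$ with two quantities. The first uses Sibson's mutual information $I_\alpha$, defined by
$$
\frac{\alpha-1}{\alpha}I_\alpha(X;Y)=\log\int\big(\mathbb E[\varphi(y-X)^\alpha]\big)^{1/\alpha}dy.
$$
The right side vanishes at $\alpha=1$. Set
$$
\zeta=\inf_{\alpha\ge1}\left\{\frac k\alpha+\frac{\alpha-1}{\alpha}I_\alpha(X;Y)\right\}\le k.
$$

The second quantity is geometric. For $j\ge0$, let
$$
\mathcal K_j=\left\{\int x\,\nu(dx):D(\nu\|\mu)\le j\right\}.
$$
Up to closure, this is the set on which the Cramér transform $\sup_u\{\langle u,z\rangle-\log\mathbb E[e^{\langle u,X\rangle}]\}$ is at most $j$. For a bounded convex set $\mathcal K$, define
$$
\varphi_{\mathcal K}(y)=\sup_{z\in\mathcal K}\varphi(y-z),\qquad W(\mathcal K)=\int\varphi_{\mathcal K}(y)\,dy.
$$
Then $W(\mathcal K)$ is the Wills functional, or sum of intrinsic volumes, of $\mathcal K/\sqrt{2\pi}$ [9]. For a segment of length $L$ it equals $1+L/\sqrt{2\pi}$. Set
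$$
\omega=\log W(\mathcal K_k),\qquad R=\sup_{z\in\mathcal K_k}|z|.
$$

**Lemma 2.** *The sets $\mathcal K_j$ are bounded, convex and increasing in $j$. They satisfy $\mathcal K_0=\{0\}$ and $\lambda\mathcal K_j\subset\mathcal K_{\lambda j}$ for $\lambda\in[0,1]$. In each of the variables $\lambda\ge0$ and $j\ge0$ separately, $\log W(\lambda\mathcal K_j)$ is concave, nondecreasing, and zero at the origin.*

*Proof:* See Appendix A-B. ∎

### B. General Secret

At resolution $p$, an unbounded secret leaks little more than a secret confined to $\mathcal K_k$.

**Theorem 1.** *For all $p,\delta\in(0,1)$, we have $\varepsilon_{c,p}(\delta)\le\log\frac1\delta+\zeta$. If $\omega<k$, then also*
$$
\varepsilon_{c,p}(\delta)\le\log\frac1\delta+\omega-\log\left(1-\frac\omega k\right).
$$

*Proof:* Hölder's inequality gives $G_p(y)\le p^{-1/\alpha}(\mathbb E[\varphi(y-X)^\alpha])^{1/\alpha}$. Hence $\log\Gamma_p\le\zeta$, and Lemma 1 gives the first bound.

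For the second, fix $y$ and $a\in\mathcal A_p$. Define
$$
\nu_0=\frac{a\,\mu}{\mathbb E[a(X)]},\qquad C=\int\varphi(y-x)\,\nu_0(dx),\qquad\nu(dx)=\frac{\varphi(y-x)\,\nu_0(dx)}{C}.
$$
Let $j=D(\nu\|\nu_0)<\infty$, and let $z$ be the mean of $\nu$. Since $d\nu_0/d\mu\le e^k$, we have $D(\nu\|\mu)\le k+j$, so $z\in\mathcal K_{k+j}$. By concavity of $\log\varphi$,
$$
\log C=\int\log\varphi(y-x)\,\nu(dx)-j\le\log\varphi(y-z)-j.
$$
Thus $C\le e^{-j}\varphi_{\mathcal K_{k+j}}(y)$. Since the sets $\mathcal K_j$ increase, it follows that
$$
G_p(y)\le\int_0^\infty e^{-u}\varphi_{\mathcal K_{k+u}}(y)\,du.
$$
Lemma 2 gives $\log W(\mathcal K_{k+u})\le\omega(1+u/k)$. Integrating over $y$ yields $\Gamma_p\le e^\omega/(1-\omega/k)$, and Lemma 1 completes the proof. ∎

### C. Log-Concave Secret

Both bounds of Theorem 1 are essentially attained when $X$ is log-concave. The reason is that
$$
\psi(y,r)=-\log\mu(B(y,r))\quad\text{is jointly convex in }(y,r). \tag{3}
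$$
This is Prékopa's theorem applied to $\mathbf 1\{|x-y|\le r\}f_X(x)$. The first converse has no restriction on its parameters.

**Theorem 2.** *If $X$ is log-concave, then for all $p,\delta\in(0,1)$,*
$$
\varepsilon_{d,p}(\delta)\ge\zeta-\log(1+ek)-\log(1+\delta).
$$

*Proof:* See Appendix B-A. ∎

Theorems 1 and 2 locate the envelope in an interval of length $\log(1+1/\delta)+\log(1+ek)$. In fixed dimension, however, the envelope itself is $O(\log k)$, so a finer estimate is needed. Our main result provides it.

**Theorem 3.** *Let $X$ be log-concave and $k\ge1$. Suppose that*
$$
\eta:=\sqrt{\frac{8\omega}{k}}+\frac{3\log(ek)}{k}<1.
$$

*(i) For every $\delta\in(0,1)$,*
$$
\varepsilon_{d,p}(\delta)\ge(1-\eta)\,\omega-\log(1+\delta).
$$

*(ii) Let $\theta,t>0$ satisfy $\mathbb P\{|\langle Y,v\rangle|>t\}\le\theta\delta$ for every unit vector $v$. If $\tau:=t/R\le1/3$, then*
$$
\varepsilon_{d,p}(\delta)\ge\log\frac1\delta+(1-\eta)\,\omega-6\tau(\omega+\log2)-\log(1+\theta).
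$$

*Proof:* Put
$$
\Delta=\sqrt{2k\omega}+\log(ek),\qquad k'=k-\Delta-\log(ek).
$$
Then $k'-\Delta=(1-\eta)k$. Also $k-k'\le\frac23\eta k$, so $k'\ge k/3$.

We need to turn each $z\in\mathcal K_{k'}$ into an attack. The difficulty is that $z$ is only the mean of a law $\nu$, whose mass may lie far from $z$. The next lemma, proved in Appendix B-B, replaces the variance of $\nu$ by the cost of coupling $\nu$ with itself at a small information rate.

**Lemma 3.** *Let $\mu$ be log-concave and $k>1$. Let $X_1,X_2$ be bounded random vectors with common law $\nu$ and mean $z$, such that*
$$
D(\nu\|\mu)+I(X_1;X_2)\le k-\log(ek).
$$
*Then for every $y\in\mathbb R^d$,*
$$
\mu(B(y,r))\ge e^{-k},\qquad\text{where } r^2=|y-z|^2+\mathbb E|X_1-X_2|^2.
$$

The following lemma, proved in Appendix B-C, shows that $\omega$ controls this cost for all the relevant $\nu$.

**Lemma 4.** *Under the assumptions of Theorem 3, let $\nu$ be compactly supported with $D(\nu\|\mu)\le k-\Delta$. Then there are $X_1,X_2$ with common law $\nu$ such that*
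$$
I(X_1;X_2)\le\Delta,\qquad\mathbb E|X_1-X_2|^2\le2\omega\Delta/k.
$$

Let $z$ be the mean of a compactly supported $\nu$ with $D(\nu\|\mu)\le k'$. By the two lemmas, the ball with center $y$ and squared radius $|y-z|^2+2\omega\Delta/k$ has prior probability at least $p$. Taking its indicator as $a$ gives
$$
G_p(y)\ge e^{-\omega\Delta/k}\varphi(y-z).
$$
Such means $z$ are dense in $\mathcal K_{k'}$. Indeed, mixing any admissible law with a small multiple of $\mu$ makes the entropy constraint strict. Conditioning on a large ball then changes its mean and relative entropy arbitrarily little. Therefore
$$
G_p(y)\ge e^{-\omega\Delta/k}\,\varphi_{\mathcal K_{k'}}(y),\qquad y\in\mathbb R^d. \tag{4}
$$

Write $W'=W(\mathcal K_{k'})$. Lemma 2 gives $\omega k'/k\le\log W'\le\omega$, so
$$
e^{-\omega\Delta/k}\,W'\ge e^{(1-\eta)\omega}. \tag{5}
$$
Part (i) follows from (4), (5) and Lemma 1 with $\mathcal E=\mathbb R^d$.

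For (ii), choose a unit vector $v$ with $Rv$ in the closure of $\mathcal K_k$. By Lemma 2, $Rv/3$ lies in the closure of $\mathcal K_{k'}$. The function
$$
F(s)=\int_{\langle y,v\rangle>s}\varphi_{\mathcal K_{k'}}(y)\,dy
$$
is log-concave by Prékopa's theorem. It satisfies $F\le W'$, and $F(R/3)\ge1/2$ because $\varphi_{\mathcal K_{k'}}(y)\ge\varphi(y-Rv/3)$. Write $t=(1-\lambda)(-t)+\lambda R/3$, where $\lambda=2t/(t+R/3)\le\min\{1,6\tau\}$. Then
$$
\frac{F(t)}{F(-t)}\ge\left(\frac{F(R/3)}{F(-t)}\right)^{\lambda}\ge(2e^\omega)^{-6\tau}.
$$
The event $\mathcal E=\{|\langle y,v\rangle|>t\}$ has $P_Y(\mathcal E)\le\theta\delta$, and
$$
\int_{\mathcal E}\varphi_{\mathcal K_{k'}}=W'-F(-t)\left(1-\frac{F(t)}{F(-t)}\right)\ge W'\,\frac{F(t)}{F(-t)}\ge W'(2e^\omega)^{-6\tau}.
$$
Combining this with (4), (5) and Lemma 1 proves (ii). ∎

For a fixed secret, all the error terms vanish in the limit.

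**Corollary 1.** *Let $X$ be log-concave with unbounded support, and fix $\delta\in(0,1)$. As $p\to0$, both $\varepsilon_{d,p}(\delta)$ and $\varepsilon_{c,p}(\delta)$ equal*
$$
\log\frac1\delta+\log W\big(\mathcal K_{\log(1/p)}\big)+o(1).
$$
*In particular, $\varepsilon_d(\delta)=\varepsilon_c(\delta)=\infty$.*

*Proof:* Conditioning $\mu$ on a unit ball around any point of its support has finite relative entropy. Hence $R\to\infty$ as $k\to\infty$. By Lemma 2, $\mathcal K_k\subset k\mathcal K_1$ for $k\ge1$, so $R=O(k)$. Comparing $\mathcal K_k$ with a segment and with a ball gives
$$
\log\big(1+R/\sqrt{2\pi}\big)\le\omega\le d\log(1+R)+O(1).
$$
Consequently $\omega\to\infty$, $\omega/k\to0$ and $\eta\omega\to0$.

Fix $\theta>0$ and choose $t$ as in Theorem 3(ii), independently of $p$. Then $\tau(\omega+\log2)\to0$. Apply Theorems 1 and 3(ii), and then let $\theta\downarrow0$. ∎

The dimension does not appear in Theorem 3. For fixed $\delta$, we thus have $\varepsilon_{c,p}(\delta)\sim\omega$ along any sequence of log-concave secrets, of any dimensions, for which $\omega\to\infty$ and $\omega/k\to0$. When $\omega$ is comparable to $k$ or larger, the envelope saturates.

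**Corollary 2.** *If $X$ is log-concave and $k\ge100$, then*
$$
\tfrac1{256}\min\{\omega,k\}-\delta\ \le\ \varepsilon_{c,p}(\delta)\ \le\ 3\min\{\omega,k\}+\log\tfrac1\delta.
$$

*Proof:* The upper bound follows from Theorem 1 if $\omega\le k/3$, and from $\ell_p\le k$ otherwise. If $\omega\le k/128$, then $\eta<1/2$ and Theorem 3(i) gives the lower bound. Otherwise, choose $\lambda<1$ with $\log W(\lambda\mathcal K_k)=k/128$. With independent standard Gaussian noise $N'$, the post-processing $\lambda Y+\sqrt{1-\lambda^2}\,N'$ is the Gaussian mechanism for $\lambda X$. The previous case applies to it. ∎

### D. Gaussian and Strongly Log-Concave Secrets

For $X\sim\mathcal N(0,\Sigma)$, both characterizations are explicit:
$$
I_\alpha(X;Y)=\tfrac12\log\det(I_d+\alpha\Sigma),\qquad\mathcal K_k=\{z:z^\top\Sigma^{-1}z\le2k\}.
$$
Corollary 1 gives (1) when $d=1$. For general $d$, the volume term dominates $W$, and the envelope is
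$$
\log\frac1\delta+\frac d2\log\log\frac1p+\frac12\log\det\Sigma-\log\Gamma\!\left(\frac d2+1\right)+o(1),
$$
where $\Gamma(\cdot)$ is Euler's function.

A second aim of [1] was to compare strongly log-concave secrets with Gaussian ones. We call $X$ *$\beta$-strongly log-concave* if its density is a log-concave function times the density of $\mathcal N(0,\beta^2I_d)$. The comparison is exact for moments of the $\alpha$-lift [21],
$$
M_\alpha(z)=\left\|\frac{dP_{X\mid Z=z}}{d\mu}\right\|_{L^\alpha(\mu)}.
$$
We use *Caffarelli's theorem* [17]: every $\beta$-strongly log-concave law on $\mathbb R^d$ is the image of $\mathcal N(0,\beta^2I_d)$ under a $1$-Lipschitz map.

**Theorem 4.** *Let $X$ be $\beta$-strongly log-concave. Suppose $\alpha>1$, $1\le\kappa\le\alpha$, and $(\alpha-1)(\kappa-1)\beta^2<1+\beta^2$. Then every post-processing $Z$ satisfies*
$$
\mathbb E[M_\alpha(Z)^\kappa]\le H^{d/2},\qquad H=\frac{(1+\beta^2)^\kappa\,(1+\alpha\beta^2)^{1-\kappa/\alpha}}{1+\beta^2-(\alpha-1)(\kappa-1)\beta^2}.
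$$
*Equality holds when $X\sim\mathcal N(0,\beta^2I_d)$ and $Z=Y$. Consequently,*
$$
\varepsilon_{c,p}(\delta)\le\frac1\alpha\log\frac1p+\frac1\kappa\log\frac1\delta+\frac{d}{2\kappa}\log H. \tag{6}
$$

*Proof:* Minkowski's inequality gives $M_\alpha(Z)\le\mathbb E[M_\alpha(Y)\mid Z]$. By Jensen's inequality, we may therefore take $Z=Y$.

Let $\varphi_s$ be the density of $\mathcal N(0,sI_d)$, and put $g=\mu*\varphi_{1/\alpha}$. Then $f_Y=g*\varphi_{1-1/\alpha}$. Since $\varphi^\alpha$ is a constant multiple of $\varphi_{1/\alpha}$,
$$
\mathbb E[M_\alpha(Y)^\kappa]=C\int g(y)^{\kappa/\alpha-1}\,\big(g*\varphi_{1-1/\alpha}\big)(y)^{1-\kappa}\;g(y)\,dy, \tag{7}
$$
where $C$ does not depend on $\mu$.

Let $g_0=\varphi_{\beta^2+1/\alpha}$. By Prékopa's theorem, $g/g_0$ is log-concave. Caffarelli's theorem thus gives a $1$-Lipschitz map $T$ carrying $g_0$ to $g$. For every $s>0$,
$$
(g*\varphi_s)(Tx)=\int\varphi_s(Tx-Tx')\,g_0(x')\,dx'\ge(g_0*\varphi_s)(x).
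$$
As $g$ is bounded and continuous, letting $s\downarrow0$ also gives $g(Tx)\ge g_0(x)$. Both exponents in (7) are nonpositive. Substituting $y=Tx$ therefore bounds (7) by its value at $g=g_0$, which is the value for the Gaussian secret.

For that secret,
$$
M_\alpha(Y)=\frac{(1+\beta^2)^{d/2}}{(1+\alpha\beta^2)^{d/(2\alpha)}}\exp\left(\frac{(\alpha-1)\beta^2}{1+\alpha\beta^2}\cdot\frac{|Y|^2}{2(1+\beta^2)}\right),
$$
and a Gaussian integral gives $\mathbb E[M_\alpha(Y)^\kappa]=H^{d/2}$. Finally, $e^{\ell_p}\le p^{-1/\alpha}M_\alpha$ by Hölder's inequality, and Markov's inequality gives (6). ∎

## IV. Discussion and Conclusions

The results identify $\mathcal K_{\log(1/p)}$ as the effective support of a log-concave secret. Noise can be calibrated to this set, without clipping the secret, and Theorem 3 shows that the resulting guarantee is asymptotically sharp. Log-concavity is needed for the converse. A secret with two equally likely values has $\Gamma_p\le2$, while $\omega$ grows without bound as the values move apart.

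The same estimates apply to reconstruction. The largest expected success of a $[0,1]$-valued attack with prior success $p$ is $p\,\Gamma_p$. For a log-concave secret it is attained by guessing the ball of prior probability $p$ centered at $Y$. The proofs of Theorems 1 and 2 determine this value within a factor $1+ek$, in every dimension.

Two questions remain open. First, outside the range of Theorem 3(ii), our upper and lower bounds differ by an additional $\log(1/\delta)$. This term is not always attained: the optimized bound (6) tends to zero as $\beta\to0$. Second, we do not know whether Theorem 4 holds for $\kappa>\alpha$.

## Appendix A: Properties of the Gaussian Mechanism

### A. Proof of Lemma 1

*Upper bound.* The posterior given $Z$ is a mixture of posteriors given $Y$. Hence
$$
e^{\ell_p(X\to Z)}\le\mathbb E\big[e^{\ell_p(X\to Y)}\mid Z\big].
$$
The right side has mean $\Gamma_p$, so $\mathbb P\{\ell_p(X\to Z)>t\}\le e^{-t}\Gamma_p$.

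*Lower bound.* Fix $\lambda>0$ with $\lambda(\delta+P_Y(\mathcal E))<\int_{\mathcal E}G_p$. The functions
$$
G^a(y)=\mathbb E[a(X)\varphi(y-X)]\,/\,\mathbb E[a(X)]
$$
share a Lipschitz constant, so $G_p$ is the supremum of countably many of them. By monotone convergence, there are $a_1,\dots,a_m\in\mathcal A_p$ with
$$
\int_{\mathcal E}\max_iG^{a_i}>\lambda\big(\delta+P_Y(\mathcal E)\big).
$$
Let $\mathcal E_i$ consist of the $y\in\mathcal E$ at which $i$ is the first maximizing index and $G^{a_i}(y)>\lambda f_Y(y)$. Discard null cells, and put $c_i=\int_{\mathcal E_i}G^{a_i}$. Then $P_Y(\mathcal E_i)\le c_i/\lambda$. The rest of $\mathcal E$ contributes at most $\lambda P_Y(\mathcal E)$ to the integral, so $\sum_ic_i>\lambda\delta$.

Now enlarge the cells in turn, using points not yet assigned. Stop enlarging cell $i$ when its probability reaches $c_i/\lambda$ or when no unassigned mass remains. This is possible because $P_Y$ has no atoms. The resulting disjoint cells $\mathcal E_i'\supset\mathcal E_i$ have total probability $\min\{1,\sum_ic_i/\lambda\}>\delta$.

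Let $Z$ be the index of the cell containing $Y$, with $Z=0$ if there is none. The attack $a_i$ gives
$$
\ell_p(X\to i)\ge\log\frac{c_i}{P_Y(\mathcal E_i')}\ge\log\lambda.
$$
Thus $\varepsilon_{d,p}(\delta)\ge\log\lambda$, and we take the supremum over $\lambda$. ∎

### B. Proof of Lemma 2

The Donsker–Varadhan inequality with $F=c|X|$ shows that $\mathcal K_j$ is well defined and bounded. Monotonicity in $j$ and $\mathcal K_0=\{0\}$ are immediate. Convexity of relative entropy gives
$$
(1-s)\mathcal K_i+s\mathcal K_j\subset\mathcal K_{(1-s)i+sj},\qquad s\in[0,1].
$$
Taking $i=j$ proves convexity, and taking $i=0$ proves the stated inclusion.

For fixed $\lambda$, the set $\{(z,j):z\in\lambda\mathcal K_j\}$ is therefore convex. For fixed $j$, so is $\{(z,\lambda):z\in\lambda\mathcal K_j\}$. It follows that the distance from $y$ to $\lambda\mathcal K_j$ is convex in $(y,j)$ and in $(y,\lambda)$. Hence $\varphi_{\lambda\mathcal K_j}(y)$ is log-concave in each of these pairs, and Prékopa's theorem gives the concavity of $\log W(\lambda\mathcal K_j)$. The remaining claims hold because the sets $\lambda\mathcal K_j$ increase in both variables and $W(\{0\})=1$. ∎

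## Appendix B: Proofs for the Gaussian Mechanism with a Log-Concave Secret

### A. Proof of Theorem 2

For $j>0$, define
$$
r_j(y)=\min\{r\ge0:\psi(y,r)\le j\},\qquad\phi_j(y)=(2\pi)^{-d/2}e^{-r_j(y)^2/2}.
$$
By (3), $r_j(y)$ is convex in $(y,j)$, so $\phi_j(y)$ is log-concave in $(y,j)$. It is also nondecreasing in $j$. Hence $w(j)=\log\int\phi_j(y)\,dy$ is concave and nondecreasing.

Let $J$ be a standard exponential variable. By the quantile transform, $\phi_J(y)$ has the law of $\varphi(y-X)$. Taking expectations and integrating over $y$ gives
$$
\int_0^\infty e^{w(j)-j}\,dj=1. \tag{8}
$$
In particular, $w$ is finite. The ball $B(y,r_k(y))$ has prior probability $p$. Using its indicator in the definition of $G_p(y)$ gives
$$
\Gamma_p\ge e^k\int_k^\infty e^{w(j)-j}\,dj\ge e^{w(k)}. \tag{9}
$$

For each $s>0$, the set $\{j:\phi_j(y)>s\}$ is a half-line with left endpoint $j_s\in[0,\infty]$. Minkowski's inequality therefore yields
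$$
\big(\mathbb E[\phi_J(y)^\alpha]\big)^{1/\alpha}\le\int_0^\infty e^{-j_s/\alpha}\,ds=\int_0^\infty\frac1\alpha e^{-j/\alpha}\phi_j(y)\,dj.
$$
Integrating over $y$, we obtain
$$
\frac{\alpha-1}{\alpha}I_\alpha(X;Y)\le\log\int_0^\infty\frac1\alpha e^{w(j)-j/\alpha}\,dj. \tag{10}
$$

Let $c\ge0$ be a supergradient of $w$ at $k$, so that $w(j)\le w(k)+c(j-k)$ for all $j>0$.

*Case $c+1/k\le1$.* Take $1/\alpha=c+1/k$. The right side of (10) is at most $w(k)-ck+\log(k/\alpha)$. Together with (9), this gives
$$
\zeta\le w(k)+1+\log k\le\log\Gamma_p+\log(ek).
$$

*Case $c+1/k>1$.* For $j\le k$, we have $w(j)-j\le w(k)-k+1$. Splitting (8) at $k$ and using (9) gives $1\le(ek+1)e^{-k}\Gamma_p$. Hence
$$
\zeta\le k\le\log\Gamma_p+\log(1+ek).
$$

In both cases $\log\Gamma_p\ge\zeta-\log(1+ek)$. Lemma 1 with $\mathcal E=\mathbb R^d$ completes the proof. ∎

### B. Proof of Lemma 3

Fix $y$, and define a random center and a random radius by
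$$
Y'=X_1+y-z,\qquad r'=|X_2-Y'|.
$$
Then $\mathbb E[Y']=y$. Since $\mathbb E[X_2-X_1]=0$, we also have $\mathbb E[r'^2]=r^2$, and so $\mathbb E[r']\le r$. Put $U=\psi(Y',r')$. The function $\psi$ is convex by (3) and nonincreasing in its second argument. Jensen's inequality gives
$$
\psi(y,r)\le\psi\big(\mathbb E[Y'],\mathbb E[r']\big)\le\mathbb E[U].
$$

To bound $\mathbb E[U]$, suppose for a moment that $(X_1,X_2)$ had law $\nu\times\mu$. Given $X_1$, the variable $e^{-U}$ would be the distribution function of $|X_2-Y'|$ evaluated at $|X_2-Y'|$ itself. This distribution function is continuous because $\mu$ has a density. Thus $U$ is standard exponential under $\nu\times\mu$.

The actual joint law satisfies
$$
D(P_{X_1X_2}\|\nu\times\mu)=I(X_1;X_2)+D(\nu\|\mu)\le k-1-\log k.
$$
The Donsker–Varadhan inequality with $F=(1-1/k)U$ now gives
$$
(1-1/k)\,\mathbb E[U]\le(k-1-\log k)+\log k=k-1.
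$$
Hence $\mathbb E[U]\le k$, and $\mu(B(y,r))\ge e^{-k}$. ∎

### C. Proof of Lemma 4

Since $X$ has a density, $\omega>0$. Put $\gamma=2k/\omega$ and $h=\sqrt\gamma\,\omega=\sqrt{2k\omega}$. The assumption $\eta<1$ implies $\gamma\ge1$ and $h+1<k$.

Let $X_1\sim\nu$ and $V=\sqrt\gamma\,X_1+N$. Given $V$, draw $X_2$ from the posterior $P_{X_1\mid V}$, independently of $X_1$. Then $X_2\sim\nu$. Write $I_0=I(X_1;V)$, which is finite because $\nu$ is compactly supported. Data processing and (2) give
$$
I(X_1;X_2)\le I_0,\qquad\mathbb E|X_1-X_2|^2=2\,\mathrm{mmse}(\gamma)\le\frac{2\omega}{k}I_0.
$$
It remains to prove that $I_0\le\Delta$.

Let $\Omega(j)=\log W(\sqrt\gamma\,\mathcal K_j)$. By Lemma 2, $\Omega(k)\le h$, and $\Omega$ has a supergradient $c\in[0,h/k]$ at $k$. Thus $\Omega(j)\le h+c(j-k)$ for all $j\ge0$. Put $b=c+1/k$, so that $b<1$, and define
$$
q(v)=\int_0^\infty b\,e^{-bj}\,\varphi_{\sqrt\gamma\mathcal K_j}(v)\,dj,\qquad C=\int q(v)\,dv\le bk\,e^{h-ck}.
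$$
Since the sets $\mathcal K_j$ increase,
$$
q(v)\ge e^{-bj}\varphi_{\sqrt\gamma\mathcal K_j}(v)\qquad\text{for all }j\ge0. \tag{11}
$$

Let $m(V)=\mathbb E[X_1\mid V]$ and $J(V)=D(P_{X_1\mid V}\|\mu)$. By definition, $m(V)\in\mathcal K_{J(V)}$. By the chain rule,
$$
\mathbb E[J(V)]=D(\nu\|\mu)+I_0\le k-\Delta+I_0.
$$
We now use, in order, the nonnegativity of $D(P_V\|q/C)$, Jensen's inequality given $V$, and (11):
$$
I_0\le\mathbb E\log\frac{\varphi(V-\sqrt\gamma\,X_1)}{q(V)/C}\le\mathbb E\log\frac{\varphi(V-\sqrt\gamma\,m(V))}{q(V)/C}\le\log C+b\,\mathbb E[J(V)].
$$
Substituting the bounds on $C$ and $\mathbb E[J(V)]$, and using $bk-ck=1$, gives
$$
I_0\le h+1+\log(bk)+b(I_0-\Delta)\le\Delta+b(I_0-\Delta).
$$
Since $b<1$ and $I_0$ is finite, we conclude that $I_0\le\Delta$. ∎
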